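# Tight Trade-offs between Samples and Count Queries for Gini Segmentations with a Fixed Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of a categorical database must be examined to find a nearly optimal binary segmentation. Morimoto et al. gave two methods for this task, one based on random sampling and one on hand probing. We allow an algorithm both resources. It receives $s$ random attribute values with their exact class counts. It then makes $q$ adaptive, exact count queries, each of which selects values by name and class distribution.

For every fixed number $k\ge2$ of classes and all $s\ge0$, $q\ge1$, we prove that the best worst-case expected additive error in the gini index is
$$\Theta\!\left((s+q)^{-1/2}\,q^{-3/(2(k-1))}\right).$$
When $s\ge q$, two rounds of hand probes attain this error. The lower bound allows unlimited computation and uses databases of polynomial size. It also holds for entropy and normalized $\chi^2$. If class frequencies are bounded below by a constant, it is tight for $\chi^2$, and tight for entropy up to a factor $\log^{3/2}(s+q+1)$.

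## 1 Introduction

Decision trees and association rules often need to divide the values of a categorical attribute into two groups that predict a target attribute well. When there are very many values, it is natural to settle for a nearly optimal division.

Morimoto, Fukuda, Matsuzawa, Tokuyama and Yoda [MFM+98] proposed two geometric methods for finding one. Their Random Algorithm generates candidate hyperplanes from a sample and evaluates them on the whole database. Their Probing Algorithm chooses each hyperplane from the results of earlier evaluations. In this paper, we determine how far these methods, and any combination of them, can be improved.

### Binary Segmentation with Limited Access

Let $R$ be a relation with $N$ records, a conditional attribute, and a target attribute that takes $k\ge2$ values, called *classes*. Throughout, $k$ is fixed and $d=k-1$. A *test* $T$ is a set of conditional values. Its *error* is $\mathrm{OPT}-f(T)$, where $f$ is the objective function and OPT is its maximum over all tests. The *profile* of a value is the class distribution of its records.

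We count two kinds of access to $R$.

- A *sample* returns the conditional value of a random record, together with the exact class counts of that value.
- A *count query* specifies a test by any predicate on the name and the profile of a value. It returns the exact class counts of that test.

A *hand probe* is a count query whose predicate is a linear inequality in the profile. An $(s,q)$-*algorithm* uses $s$ samples and $q$ count queries.

### Two Naive Approaches

Optimizing the gini index on the sample gives expected error $O(s^{-1/2})$. Probing in $q$ evenly spread directions gives error $O(q^{-2/d})$.

The Random Algorithm uses both resources. Its stated guarantee is an error of $2\epsilon+\alpha\epsilon^2$, where $\alpha$ measures the imbalance of the optimal test. For this it takes $s=\Theta(\epsilon^{-1}\log\epsilon^{-1})$ samples and evaluates $\Theta(s^d)$ hyperplanes. Its authors regard the guarantee as pessimistic, and they give no lower bound.

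### Related Work

Laber, Molinaro and Mello Pereira [LMP18] approximate the impurity that remains after a split within a constant factor. Ta and Vu [TV26] give nearly tight one-pass space bounds for threshold splits of an ordered attribute.

The gini problem is weighted 2-means clustering of the profiles. Generating candidate clusterings from a sample goes back to Inaba, Katoh and Imai [IKI94]. Without queries, the minimax rate $s^{-1/2}$ is known from quantizer design [BLL98, Ant05].

The closest geometric results concern the support function of a zonotope in $\mathbb R^k$. For approximating it within $\epsilon$ in all directions, the worst-case number of generators needed is $\epsilon^{-2d/(d+3)}$, up to logarithmic factors [BLM89, Mat96]. Li, Lin and Woodruff [LLW23], improving on Andoni et al. [ABL+20], obtained the same exponent for the size of any data structure that does this.

Those lower bounds do not apply here. Our algorithm needs only one good direction, it may return to the data adaptively, and its objective function is fixed in advance. We know of no earlier lower bound for this problem that allows both samples and adaptive exact count queries.

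### Main Results

- **Lower bound (Theorem 4.1).** For the gini index, entropy and normalized $\chi^2$, every $(s,q)$-algorithm has error $\Omega((s+q)^{-1/2}q^{-3/(2d)})$ with probability at least $1/2$ on some database. That database has polynomial size and equally frequent classes.

- **Matching algorithm (Theorem 3.1).** For the gini index, this order of expected error is attained on every database. If class frequencies are bounded below by a constant, it is also attained for $\chi^2$, and for entropy up to a factor $\log^{3/2}(s+q+1)$.

Thus, up to constants, expected gini error $\epsilon$ is achievable exactly when
$$(s+q)\,q^{3/d}\ \ge\ \epsilon^{-2}.$$
In particular, the optimal total number of accesses is $\Theta(\epsilon^{-2d/(d+3)})$. Table 1 lists some consequences.

**Table 1: Resources sufficient for gini error $O(\epsilon)$**

| Method | Samples | Queries |
|---|---|---|
| Random Algorithm, bounded $\alpha$ | $\tilde O(\epsilon^{-1})$ | $\tilde O(\epsilon^{-d})$ hand probes |
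| Theorem 3.1 | $O(\epsilon^{-1})$ | $O(\epsilon^{-d/3})$ hand probes |
| Theorem 3.1 | $O(\epsilon^{-2d/(d+3)})$ | $O(\epsilon^{-2d/(d+3)})$ hand probes |
| Theorem 3.1 | none | $O(\epsilon^{-2d/(d+3)})$ count queries |
| Corollary 3.1 | none | $O(\epsilon^{-2d/(d+3)}\log N)$ hand probes |

## 2 The Segmentation Problem

### 2.1 Stamp Points

The *stamp point* $x(T)\in\mathbb R^k$ is the vector of class counts of $T$, divided by $N$. Let $p$ be the stamp point of the whole relation, and let $p_{\min}>0$ be its smallest coordinate. We write $w(x)$ for the sum of the coordinates of $x$, $\|x\|$ for the Euclidean norm, and $\Delta$ for the probability simplex.

Let $y_c\in\Delta$ be the profile of the value $c$, and let $Y$ be the profile of the value of a random record. The hand probe in direction $\theta$ evaluates the test $T_\theta=\{c:\theta\cdot y_c>0\}$. The support function of the stamp points is
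$$h(\theta)=\max_T\theta\cdot x(T)=\theta\cdot x(T_\theta)=\mathbb E(\theta\cdot Y)_+ .$$

**Definition 2.1** An $(s,q)$-algorithm knows $N$, $p$ and the names of the values. It receives $s$ independent samples and makes at most $q$ adaptive count queries. It then outputs a test, specified by a predicate on $(c,y_c)$. It may use randomness and unlimited computation.

A predicate does not see the number of records of a value. An algorithm can learn that number from a sample or from a query. Constants, including $C$ and those in $O(\cdot)$, depend only on $k$ and the criterion.

### 2.2 Criteria

All three criteria have the form
$$f(x)=\Phi(x)+\Phi(p-x)-\Phi(p),\qquad \Phi(x)=w(x)\,\varphi\big(x/w(x)\big),\quad \Phi(0)=0,$$
and we write $f(T)=f(x(T))$.

| Criterion | $\varphi(y)$ | $D(y,P):=\varphi(y)-\nabla\Phi(P)\cdot y$ |
|---|---|---|
| Gini index | $\sum y_i^2$ | $\sum(y_i-P_i)^2$ |
| Entropy | $\sum y_i\ln y_i$ | $\sum y_i\ln(y_i/P_i)$ |
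| $\chi^2$, divided by $N$ | $\sum y_i^2/p_i$ | $\sum(y_i-P_i)^2/p_i$ |

In each case $f$ is continuous and convex [MFM+98], and $0\le f\le1$. Also $D(y,P)\ge\|y-P\|^2/2$; for entropy this follows from Pinsker's inequality.

### 2.3 Consequences of Convexity

For a pair $P,Q\in\Delta$, put
$$\theta(P,Q)=\nabla\Phi(P)-\nabla\Phi(Q),\qquad F(P,Q)=h(\theta(P,Q))+\nabla\Phi(Q)\cdot p-\Phi(p).$$
Let a test $T$ have weight $w=w(x(T))$, and let $P_T,Q_T$ be the class distributions of its two segments. With $\theta=\theta(P,Q)$, the definition of $D$ gives
$$f(T)=F(P,Q)-\big(h(\theta)-\theta\cdot x(T)\big)+wD(P_T,P)+(1-w)D(Q_T,Q).\tag{1}$$
Hence $F(P,Q)\le f(T_\theta)\le\mathrm{OPT}$. We call $\mathrm{OPT}-F(P,Q)$ the *excess* of the pair.

Let $\eta=(s+q+1)^{-2}$. For the gini index and $\chi^2$, we call every pair *admissible*. For entropy, a pair is admissible if $\min(P_i,Q_i)\ge\eta p_{\min}$ and $\max(P_i,Q_i)\ge p_{\min}$ for all $i$. Admissible pairs satisfy
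$$\|\theta(P,Q)\|\le\Lambda\|P-Q\|,\tag{2}$$
where $\Lambda\ge1$ and
$$\Lambda=O(1)\ \ \text{(gini)},\qquad \Lambda=O\Big(\frac1{p_{\min}}\Big)\ \ (\chi^2),\qquad \Lambda=O\Big(\frac1{p_{\min}}\log\frac{s+q+1}{p_{\min}}\Big)\ \ \text{(entropy)}.$$
The first two bounds follow by differentiation. For the third, apply $\ln z\le(1+\ln z)(1-1/z)$ with $z=\max(P_i,Q_i)/\min(P_i,Q_i)$.

Some admissible pair has excess at most $2\eta$. For the gini index and $\chi^2$, take the two class distributions of an optimal test and use (1). For entropy, replace each of these distributions $P$ by $(1-\eta)P+\eta p$, which costs at most $-\ln(1-\eta)\le2\eta$.

The next lemma says that few records can lie near a nearly optimal hyperplane.

**Lemma 2.1** *Let an admissible pair have direction $\theta$ and excess $e$. Let $\delta>0$ and $m=\Pr[\,|\theta\cdot Y|\le\delta\|\theta\|\,]$. Then $m\|\theta\|^2\le C\Lambda^2(\sqrt e+\Lambda\delta)$.*

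**Proof:** Form two tests from $T_\theta$, one by adding and one by removing all values with $|\theta\cdot y_c|\le\delta\|\theta\|$. Each satisfies $h(\theta)-\theta\cdot x(T)\le\delta\|\theta\|m$. Since $p=wP_T+(1-w)Q_T$ and $f(T)\le\mathrm{OPT}$, equation (1) gives
$$\|wP+(1-w)Q-p\|^2\le w\|P-P_T\|^2+(1-w)\|Q-Q_T\|^2\le2(e+\delta\|\theta\|m).$$
The two weights differ by $m$, so $m^2\|P-Q\|^2\le8(e+\delta\|\theta\|m)$. By (2),
$$(m\|\theta\|)^2\le8\Lambda^2(e+\delta\,m\|\theta\|),$$
and hence $m\|\theta\|\le C\Lambda(\sqrt e+\Lambda\delta)$. Finally, $\|\theta\|\le2\Lambda$. □

## 3 Algorithms

### 3.1 Preparation

Let $0<\delta\le1$, and let $\Theta$ be a $\delta$-net of the unit sphere of $\mathbb R^k$ with $O(\delta^{-d})$ points. For $u\in\Theta$, define
$$\mathcal C_u=\{\theta:\ \|\theta-\|\theta\|u\|\le\delta\|\theta\|\},\qquad m_u=\Pr[\,|u\cdot Y|\le(k+1)\delta\,].$$

We estimate $h$ on each cone $\mathcal C_u$. As in [Mat96, ABL+20, LLW23], sampling is needed only near the hyperplane. Part (b) below uses the multilevel Monte Carlo method [HS99].

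We use a standard inequality [VW96, Theorems 2.6.7 and 2.14.1]. Suppose that the subgraphs of a class of functions $g$ have bounded VC dimension, and that $|g|\le G$ for all of them. Then $r$ independent copies $X_i$ of $X$ satisfy
$$\mathbb E\sup_g\Big|\frac1r\sum_{i=1}^r g(X_i)-\mathbb Eg(X)\Big|^2\le \frac{C\,\mathbb EG(X)^2}{r} .\tag{3}$$
All subgraphs below are Boolean combinations of boundedly many halfspaces, so (3) applies.

**Lemma 3.1** *In each of the following cases, we can compute functions $\hat h_u$, for $u\in\Theta$, such that*
$$|\hat h_u(\theta)-h(\theta)|\le\delta\|\theta\|\sqrt{m_u}\,Z_u\quad\text{for all }\theta\in\mathcal C_u,$$
*where the random variables $Z_u$ satisfy $\mathbb EZ_u^2=O(1/r)$.*

*(a) We use $r$ samples and one round of $|\Theta|$ hand probes.*

*(b) We use no samples and $O(r)$ count queries, where $r=\delta^{-d}$.*

**Proof:** By homogeneity, assume $\|\theta\|=1$.

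(a) Probe every $u\in\Theta$. We have $h(\theta)=\theta\cdot x(T_u)+\mathbb Eg_\theta(Y)$, where
$$g_\theta(y)=(\theta\cdot y)_+-(\theta\cdot y)\mathbf 1[u\cdot y>0].$$
If $g_\theta(y)\ne0$, then exactly one of $\theta\cdot y$ and $u\cdot y$ is positive, so both have absolute value at most $\delta$. Thus $0\le g_\theta(y)\le\delta\,\mathbf 1[|u\cdot y|\le\delta]$. Replace $\mathbb Eg_\theta$ by its sample mean and apply (3).

(b) At level $j\ge0$, partition $\Delta$ by the grid of half-open cubes of side $\delta2^{-j}$. One count query gives the weight and the mean profile of a cell. Let $Y_j$ be the mean profile of the level-$j$ cell that contains $Y$.

Querying the $O(r)$ cells of level 0 gives the law of $Y_0$. We can then draw $(Y_{j-1},Y_j)$ with $O(j)$ queries, by descending through the cells and choosing each in proportion to its weight. Since $(Y_j)$ is a martingale,
$$h(\theta)=\mathbb E(\theta\cdot Y_0)_++\sum_{j\ge1}\mathbb Eg_{\theta,j},\qquad g_{\theta,j}=(\theta\cdot Y_j)_+-(\theta\cdot Y_j)\mathbf 1[\theta\cdot Y_{j-1}>0].$$

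If $g_{\theta,j}\ne0$, the hyperplane $\theta\cdot y=0$ meets the level-$(j-1)$ cell. Then $g_{\theta,j}\le C\delta2^{-j}$, and the whole cell lies in the slab $|u\cdot y|\le(k+1)\delta$. The latter event has probability at most $m_u$.

For $j\le\lceil\log_2r\rceil$, estimate the $j$th term from $\lceil r2^{-j}\rceil$ draws. This takes $O(r)$ queries in total. By (3), the largest error on $\mathcal C_u$ has $L^2$ norm at most
$$\sum_j C\delta2^{-j}\sqrt{m_u2^j/r}=O\big(\delta\sqrt{m_u/r}\big).$$
The omitted terms sum to $O(\delta m_u/r)$. □

### 3.2 Sample-and-Probe Algorithm

**Algorithm 3.1**

(1) Compute the functions $\hat h_u$ of Lemma 3.1.

(2) For each $u\in\Theta$, consider the admissible pairs with direction in $\mathcal C_u$, if there are any. Choose one that maximizes $F$, with $\hat h_u$ in place of $h$, to within $\eta$.

(3) Probe the directions of all chosen pairs, and output the best resulting test.

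Because step (3) evaluates every candidate exactly, only one of the estimates $\hat h_u$ has to be accurate. This avoids a union bound.

### Performance Guarantee

**Theorem 3.1** *Let $\Lambda$ be as in (2). For all $s\ge0$ and $q\ge1$, there is an $(s,q)$-algorithm with expected error*
$$O\big(\Lambda^{3/2}(s+q)^{-1/2}q^{-3/(2d)}\big).$$
*If $s\ge q^{1/d}$, expected error $O(\Lambda^{3/2}s^{-1/2}q^{-3/(2d)})$ is attained with $s$ samples and $q$ hand probes, made in at most two rounds.*

**Proof:** Take $\delta=C_0q^{-1/d}$, with $C_0\ge1$ large enough that Algorithm 3.1 makes at most $q$ queries.

If $\delta>1$, then $q$ is bounded. In this case we maximize $F$ with $h$ replaced by its sample mean and output the corresponding $T_\theta$. By (3), the expected error is $O(\Lambda/\sqrt s)$. If moreover $s=0$, any test will do.

Assume $\delta\le1$, and put $\delta'=\Lambda\delta$. Fix an admissible pair of excess at most $2\eta$, and a cone $\mathcal C_u$ containing its direction. Let $e$ be the larger of its excess and that of the pair chosen for $u$. The output has error at most $e$.

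For $\theta\in\mathcal C_u$ we have $m_u\le\Pr[|\theta\cdot Y|\le(k+2)\delta\|\theta\|]$. Applying Lemmas 2.1 and 3.1 to both pairs gives
$$e\le3\eta+C\delta'Z_u\big(e^{1/4}+\delta'^{1/2}\big).$$
Hence $e\le C(\eta+\delta'^{3/2}Z_u+(\delta'Z_u)^{4/3})$, and
$$\mathbb Ee\le C\eta+C\delta'^{3/2}r^{-1/2}\big(1+(r\delta')^{-1/6}\big).$$

For the second claim, use Lemma 3.1(a) with $r=s$. This also proves the first claim when $s\ge q$. When $s<q$, use Lemma 3.1(b), where $r=\Theta(q)$. In each case $r\delta'\ge1$, and $\eta$ is dominated by the claimed bound. □

### 3.3 Hand Probing Alone

**Corollary 3.1** *For the gini index, $O(\epsilon^{-2d/(d+3)}\log N)$ hand probes and no samples suffice for expected error $\epsilon\in(0,1)$.*

**Proof:** Lemma 3.1(a) uses only the profiles of the samples. By Theorem 3.1 with $s=q$, it suffices to draw $Y$ with $O(\log N)$ probes.

Distinct profiles differ by at least $N^{-2}$ in the first coordinate where they differ. Put $B=4N^2$ and $u=(1,B^{-1},\dots,B^{-d})$. The numbers $u\cdot y\in(0,1]$ are then at least $B^{-k}$ apart for distinct profiles.

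The probe in direction $u-t(1,\dots,1)$ reveals $\Pr[u\cdot Y>t]$. Choose $\upsilon$ uniformly from $(0,1)$. By bisection, find $t_1<t_2<t_1+B^{-k}$ with
$$\Pr[u\cdot Y>t_1]\ge\upsilon>\Pr[u\cdot Y>t_2].$$
The difference of the two stamp points is a positive multiple of a single profile, and that profile has the law of $Y$. □

## 4 Lower Bound

**Theorem 4.1** *Fix $k\ge2$ and one of the three criteria. For all $s\ge0$, $q\ge1$ and every $(s,q)$-algorithm, there is a database on which the error is*
$$\Omega\big((s+q)^{-1/2}q^{-3/(2d)}\big)$$
*with probability at least $1/2$. The database has $(s+q+1)^{O(1)}$ records and equally frequent classes. The bound still holds if the algorithm also receives $s$ uniformly random values with their class counts.*

The last sentence covers the uniform sampling of values used in [MFM+98].

We first construct a continuous database on which an open set of hyperplanes is exactly optimal. We then raise one of $\Theta(q)$ small bumps on this plateau. Finally, we hide its location with bounded noise.

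Throughout this section, $p=(1/k,\dots,1/k)$. The function $\varphi$ is then symmetric, and it is analytic with positive definite Hessian near $p$.

### 4.1 A Plateau of Optimal Tests

For a small constant $\sigma>0$, put
$$v=\tfrac1{\sqrt2}(1,-1,0,\dots,0),\qquad x^*=\tfrac12(p+\sigma v),\qquad f_0=f(x^*)>0.$$
Let $K=\{x\in[0,1/k]^k:f(x)\le f_0\}$, and let $h_K$ be its support function.

We will choose a basis $u_0,\dots,u_{d-1}$ of $v^\perp$ with $w(u_0)=1$ and $w(u_i)=0$ for $i\ge1$. We parametrize profiles by
$$y(\xi,t)=u_0+\sum_{i=1}^{d-1}\xi_iu_i+tv,\qquad\xi\in[-1,1]^{d-1}.$$
For $(a,b)\in\mathbb R^{d-1}\times\mathbb R$, put $\ell(\xi)=a\cdot\xi+b$, and define $\theta(a,b)$ by
$$\theta(a,b)\cdot y(\xi,t)=t-\ell(\xi).$$
This map is affine, and $\theta(0,0)=v$. The measure $d\xi$ is the uniform probability measure on the cube. For $k=2$, the variables $\xi$ and $a$ are absent.

Weil [Wei77] showed that a body can agree locally with zonoids without being one. We need a local representation of the particular body $K$, using only generators from the simplex.

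**Lemma 4.1** *There are a choice of $\sigma$ and of the basis, constants $\rho_0,\tau_0>0$, and a Lipschitz function $\rho$ with the following properties. For $|t|\le\tau_0$, the point $y(\xi,t)$ has positive coordinates and $\frac34\rho_0\le\rho(\xi,t)\le\frac54\rho_0$. For $\|a\|_1+|b|\le\tau_0$ and $\theta=\theta(a,b)$,*
$$h_K(\theta)=\theta\cdot x^*+\int\!\!\int_0^{\ell(\xi)}\big(\ell(\xi)-t\big)\rho(\xi,t)\,dt\,d\xi.\tag{4}$$

**Proof:** Replacing $x$ by $p-x$ and then exchanging the first two coordinates preserves $f$ and fixes $x^*$. Hence $\nabla f(x^*)=\lambda v$ for some $\lambda$. Since $f$ is convex and $f(p/2)=0<f_0$, we have $\lambda>0$.

Put $y^\pm=p\pm\sigma v$. The Hessian of $f$ at $x^*$ is the quadratic form
$$S[u]=2\sum_\pm\varphi''(y^\pm)\big[u-w(u)y^\pm\big].$$
It is positive definite because $y^+\ne y^-$. As $\sigma\to0$, we have $S[p]=O(\sigma^2)$, while $S[u]\ge\|u\|^2/C$ on $V=\{u\in v^\perp:w(u)=0\}$.

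Let $u_0\in p+V$ be $S$-orthogonal to $V$. Let $u_1,\dots,u_{d-1}$ be an $S$-orthogonal basis of $V$ with $S[u_i]=3S[u_0]$. Since $S[u_0]+S[p-u_0]=S[p]$, the vectors $u_0-p,u_1,\dots,u_{d-1}$ all have norm $O(\sigma)$. Fix $\sigma$ so small that every $y(\xi,0)$ has positive coordinates.

For $\theta$ near $v$, the point $x$ of $K$ that maximizes $\theta\cdot x$ solves $\nabla f(x)=\lambda'\theta$ and $f(x)=f_0$. The Jacobian of this system in $(x,\lambda')$ is invertible because $S$ is positive definite. Therefore $x=\nabla h_K(\theta)$ is analytic in $\theta$. Differentiating the system at $\theta=v$ gives
$$\nabla^2h_K(v)=\lambda\sum_{i=0}^{d-1}u_iu_i^{\mathsf T}/S[u_i].$$

Put $\rho_0=\lambda/S[u_0]$. Near the origin we can write
$$h_K(\theta(a,b))-\theta(a,b)\cdot x^*=\sum_{j\ge2}P_j(a,b),$$
where $P_j$ is homogeneous of degree $j$, with coefficients of absolute value at most $C^j$. Our choice of basis gives
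$$P_2=\frac{\rho_0}2\Big(b^2+\frac{\|a\|^2}3\Big)=\frac{\rho_0}2\int\ell(\xi)^2\,d\xi.$$

We seek polynomials $r_j$ with $\int\ell(\xi)^jr_j(\xi)\,d\xi=P_j(a,b)$ for all $(a,b)$. Take $r_2=\rho_0/2$. In general, the identity prescribes the moments of $r_j$ of degree at most $j$. Each is a coefficient of $P_j$ divided by a multinomial coefficient, so it has absolute value at most $C^j$.

These moments determine a polynomial $r_j$ of degree at most $j$ through its expansion in orthonormal tensor Legendre polynomials. The monomial coefficients of such a basis polynomial have absolute sum at most $C^j$. The same bound therefore holds for $r_j$, with a larger $C$.

For small $\tau_0$, the series
$$\rho(\xi,t)=\sum_{j\ge2}j(j-1)t^{j-2}r_j(\xi)$$
and its first derivatives converge uniformly on $|t|\le\tau_0$. Since $\rho(\xi,0)=\rho_0$, the bounds on $\rho$ hold once $\tau_0$ is small enough. Finally, $\int_0^\ell(\ell-t)j(j-1)t^{j-2}dt=\ell^j$, which gives (4). □

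Let $U=\{\theta(a,b):\|a\|_1+|b|\le\tau_0\}$. Decrease $\tau_0\le1$ so that $\theta\cdot x^*\ge\sigma/4$ and $\theta\cdot(p-x^*)\le-\sigma/4$ on $U$. There are a small ball $\mathcal N$ about $x^*$ and a constant $c_1\in(0,1]$ such that, for $x\in\mathcal N\setminus K$,

- **(N1)** $f(x)-f_0\ge c_1(\theta\cdot x-h_K(\theta))$ for every $\theta\in U$;
- **(N2)** $\theta_x\cdot x-h_K(\theta_x)\ge c_1(f(x)-f_0)$ for some $\theta_x\in U$ determined by $x$.

To see this, let $\bar x$ be the point of $K$ nearest to $x$. Then $\bar x\in\mathcal N$, and $x-\bar x$ is a positive multiple of $\nabla f(\bar x)$. For small $\mathcal N$, it is therefore a positive multiple of some $\theta_x\in U$, and $f(x)-f_0=\Theta(\|x-\bar x\|)$. Moreover, $\theta\cdot x-h_K(\theta)\le\|\theta\|\,\|x-\bar x\|$, with equality for $\theta=\theta_x$.

Fix a small constant $\tau\le\tau_0$, and put
$$B=[-1,1]^{d-1}\times[-\tau,\tau],\qquad X^+=x^*-\int_{B\cap\{t>0\}}y\,\rho .$$
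Our databases will have many *light* values of total weight $O(\tau)$, and two *heavy* values. The heavy value $\oplus$ has stamp point $X^+$, rounded to multiples of $1/N$. The heavy value $\ominus$ supplies the records needed to make the total equal to $p$.

The heavy stamp points are within $O(\tau+1/N)$ of $x^*$ and $p-x^*$. For small $\tau$ and large $N$, they are therefore positive, and the following holds.

- **(H)** For $\theta\in U$, the test $T_\theta$ contains $\oplus$ but not $\ominus$. Every test containing $\oplus$ but not $\ominus$ has its stamp point in $\mathcal N$. Every test that does not separate them has $f<f_0$.

Suppose that the light values formed a continuum of density $\rho$ on $B$. The support function on $U$ would be
$$h_0(\theta)=\theta\cdot X^++\int_B(\theta\cdot y)_+\rho=\theta\cdot x^*+\int_B\big[(t-\ell)_+-(t-\ell)\mathbf 1[t>0]\big]\rho .$$
The bracket equals $|t-\ell|$ when $t$ lies between $0$ and $\ell$, and it vanishes otherwise. Comparison with (4) gives the plateau:
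$$h_0\le h_K\ \text{ on }U,\qquad h_0=h_K\ \text{ when }\|a\|_1+|b|\le\tau.\tag{5}$$

### 4.2 Bumps

To raise the support function near one direction, we perturb the density along the corresponding hyperplane. We use ridge functions with vanishing moments, as in ridgelet analysis [Can99].

Fix a smooth function $\omega$ with compact support in $(-1,1)^{d-1}$ and $\int\omega\,d\xi=1$. Let $\psi$ be the $(d+1)$st derivative of a smooth function with compact support in $(-1,1)$, chosen so that $\psi(0)=1$.

For $\delta\le\tau/2$, let $I=(a_I,b_I)$ range over the points of $\delta\mathbb Z^d$ with $\|a_I\|_1+|b_I|\le\tau/2$. There are $M=\Theta(\delta^{-d})$ such indices. Each determines an affine function $\ell_I$, a direction $\theta_I$, and a function supported in $B$:
$$g_I(\xi,t)=\omega(\xi)\,\psi''\big((t-\ell_I(\xi))/\delta\big).$$

**Lemma 4.2** *The following hold with constants independent of $\delta$.*

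*(a) For $\theta\in U$, define $H_I(\theta)=\delta^{-2}\int_B(\theta\cdot y)_+g_I$. Then $H_I(\theta_I)=1$ and $\sum_I|H_I(\theta)|\le C_1$.*

*(b) At every point, $\sum_Ig_I^2\le C\delta M$.*

*(c) There are finitely many positive semidefinite quadratic forms $\Psi_j$ on $\mathbb R^M$ with $\operatorname{tr}\Psi_j\le1/8$ and $\sum_j\Psi_j(z)\le\|z\|^2$, such that the following holds. If $\Psi_j(z)<1$ for all $j$, then $|z_I|<4$ for all $I$, and $|\sum_Iz_Ig_I|\le C\sqrt{\delta M}$ everywhere.*

**Proof:** Let $\omega_1$ be any fixed smooth function with compact support in the open cube. Let $\psi_1$ be the $(d+1)$st derivative of any fixed smooth function with compact support. Then
$$\Big|\int\omega_1(\xi)\psi_1(a\cdot\xi+b)\,d\xi\Big|\le C(1+\|a\|+|b|)^{-d-1}.\tag{6}$$
Indeed, the integral vanishes unless $|b|\le\|a\|_1+C$. For large $\|a\|$, integrate by parts $d+1$ times in a coordinate with the largest $|a_i|$. The right side of (6) has bounded sum over every translate of $\mathbb Z^d$.

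(a) Two integrations by parts in $t$ give $H_I(\theta)=\int\omega\,\psi((\ell-\ell_I)/\delta)\,d\xi$. Both claims follow, the second by (6).

(b) For each $a_I$, only $O(1)$ choices of $b_I$ give a support that meets a given cube of side $\delta$. Such a cube therefore meets $O(\delta^{1-d})=O(\delta M)$ supports.

(c) Tile $\mathbb R^d$ by cubes $\square$ of side $\delta$. Put $g=\sum_Iz_Ig_I$ and
$$E_\square(z)=\sum_{\alpha\in\{0,1\}^d}\delta^{2|\alpha|-d}\int_\square(\partial^\alpha g)^2 .$$
On an interval of length $\delta$ we have $\sup g^2\le2\delta^{-1}\int g^2+2\delta\int g'^2$. Applying this in each coordinate gives $\sup_\square g^2\le CE_\square(z)$. The functions $\delta^{|\alpha|}\partial^\alpha g_I$ are bounded, so the count in (b) gives $\operatorname{tr}E_\square\le C\delta M$.

Each $\delta^{|\alpha|}\partial^\alpha g_I$ is a combination, with bounded coefficients, of functions $\omega_1(\xi)\psi_1((t-\ell_I)/\delta)$. Here $(\omega_1,\psi_1)$ ranges over a fixed finite list of derivatives of $\omega$ and $\psi$. For one such pair, the Gram matrix has entries
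$$\delta\int\omega_1(\xi)^2\,(\psi_1\star\psi_1)\big((\ell_I-\ell_{I'})/\delta\big)\,d\xi,$$
where $\star$ denotes correlation. By (6), its absolute row sums, and hence its operator norm, are $O(\delta)$. It follows that
$$\sum_\square E_\square(z)\le C\delta^{1-d}\|z\|^2\le C\delta M\|z\|^2 .$$
Take the forms $z_I^2/16$ together with the nonzero forms $E_\square/(C'\delta M)$, for a large constant $C'$. □

### 4.3 The Random Database

Set
$$\kappa=\frac{8(4C_1+1)}{c_1^2},\qquad r=k(q+2),\qquad A=\frac{c_2}{\sqrt{\delta(s+M)}},\qquad\epsilon=\rho_0A\delta^2 .$$
Here $c_2$ is a small constant, and $\delta=\Theta(q^{-1/d})$ is chosen so that $M/r$ exceeds a large constant. Thus
$$\epsilon=\Theta\big((s+q)^{-1/2}q^{-3/(2d)}\big).\tag{7}$$

Divide $B$ into $n$ equal boxes of diameter $O(n^{-1/d})$, where $n$ is a sufficiently large polynomial in $s+q$. Each box gives one light value $c$. Its profile $y_c$ is the value of $y$ at the center of the box, rounded within $\Delta$ to multiples of $1/n$. Let $\rho_c$ be the value of $\rho/\rho_0$ at the center, and let $\beta_c\in\mathbb R^M$ be the value of $(Ag_I)_I$ there.

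Put $L=rn^3$, and let $N$ be a multiple of $k$ nearest to $Ln^2/(2\tau\rho_0)$.

Draw $z\in\mathbb R^M$ and $\zeta_1,\dots,\zeta_n\in\mathbb R$ independently, with densities
$$\pi(z)\propto e^{-\|z\|^2/2}\prod_j\big(1-\Psi_j(z)\big)_+^4,\qquad \mu(\zeta)\propto(1-16\zeta^2)_+^4 .$$
The vector $z$ will mask the count queries, and the $\zeta_c$ will mask the samples. For an index $J$ with unit vector $e_J$, and for $\iota\in\{-1,0,1\}$, put
$$\nu_c=\rho_c+\beta_c\cdot(z+\iota\kappa e_J)+\zeta_c,\qquad m_c=\lfloor L\nu_c\rfloor .$$
The value $c$ receives the integer class counts $m_c\,n\,y_c$. The heavy values are as in Section 4.1.

We write $\Pr_{+,J}$, $\Pr_{-,J}$ and $\Pr_0$ for the three distributions. The last does not depend on $J$. By Lemma 4.2,
$$\|\beta_c\|^2\le Cc_2^2\,\frac M{s+M},\qquad|\beta_c\cdot z|\le Cc_2 .\tag{8}$$
For small $c_2$, we therefore always have $1/4\le\nu_c\le7/4$. Every outcome is a valid database, each light value has weight $O(\tau/n)$, and (H) holds.

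**Lemma 4.3** *There is a fixed rule that assigns to each stamp point a list of $O(1)$ indices, with the following property. Under $\Pr_{+,J}$, with probability at least $9/10$, every test of error less than $\epsilon$ has $J$ in its list.*

**Proof:** We claim that, with probability at least $9/10$, all $\theta\in U$ satisfy
$$\Big|h(\theta)-h_0(\theta)-\epsilon\sum_Iz_IH_I(\theta)-\epsilon\kappa H_J(\theta)\Big|\le\epsilon.\tag{9}$$
By (H), $h(\theta)$ is $\theta\cdot x(\{\oplus\})$ plus the sum of $(\theta\cdot x(\{c\}))_+$ over the light values. It differs from its continuous version in three ways.

1. Replacing the integral by a sum costs $M^{O(1)}n^{-1/d}$, since the integrand has Lipschitz constant $M^{O(1)}$.
2. All the roundings together cost $O(1/n)$.
3. The $\zeta_c$ contribute $(2\tau\rho_0/n)\sum_c\zeta_c(\theta\cdot y_c)_+$. By Hoeffding's inequality on a $1/n$-net of $U$, this is uniformly $O(\sqrt{(\log n)/n})$ with probability at least $9/10$.

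Since $1/\epsilon$ is polynomial in $s+q$, a polynomial $n$ gives (9).

Assume (9). By (5) and Lemma 4.2, $h(\theta_J)-h_K(\theta_J)\ge\epsilon(\kappa-4C_1-1)\ge\kappa\epsilon/2$. Then (H) and (N1) give $\mathrm{OPT}\ge f_0+c_1\kappa\epsilon/2$.

Since $c_1\kappa\ge8$, a test of error less than $\epsilon$ has $f\ge f_0+c_1\kappa\epsilon/4$. By (H), it or its complement has a stamp point $x\in\mathcal N\setminus K$. Now (N2), (5) and (9) give
$$c_1^2\kappa\epsilon/4\le h(\theta_x)-h_K(\theta_x)\le\epsilon\big(\kappa H_J(\theta_x)+4C_1+1\big).$$
Thus $H_J(\theta_x)\ge c_1^2/8$.

The rule takes whichever of $x(T)$ and $p-x(T)$ lies in $\mathcal N\setminus K$, calls it $x$, and lists all $I$ with $H_I(\theta_x)\ge c_1^2/8$. There are at most $8C_1/c_1^2$ of them. If neither point lies there, the list is empty. □

### 4.4 Hiding the Bump

Gaussian noise is a standard way to hide a coordinate from adaptive linear measurements [ACD13, PW13]. Here it would cost logarithmic factors, because the noise must neither produce a higher bump nor make a count negative.

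We use the bounded noise $\pi$ instead, and compare $\Pr_0$ with the average of $\Pr_{+,J}$ and $\Pr_{-,J}$. First-order terms then cancel, and the second-order terms can be bounded however the queries were chosen. To handle integer counts we use short kernel vectors, an idea used for linear sketches in [GLW+25].

**Lemma 4.4** *Suppose that an algorithm receives $s$ samples of each kind, makes $q+1$ count queries, and outputs a list of at most $l$ indices. If $M/r$ and $n$ are large enough and $c_2$ is small enough, then*
$$\frac1M\sum_J\Pr\nolimits_{+,J}[J\text{ is listed}]\le\frac{2l}M+\frac1{10}.$$

**Proof:** We may fix the algorithm's random bits. We also reveal the total class counts of the light values, which determine $\ominus$. All profiles are then known, so every query selects a known set of values.

A transcript $\mathfrak t$ therefore records the sampled values with their counts, and the values of at most $r$ linear forms in $(m_c)$ with coefficients in $\{0,\dots,n\}$. Let $\mathcal E_{\mathfrak t}$ be the set of all $(z,\nu)\in\mathbb R^M\times\mathbb R^n$ for which $\lfloor L\nu\rfloor$ agrees with this record. Then
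$$\Pr\nolimits_{\iota,J}[\mathfrak t]=P_{\mathfrak t}\int_{\mathcal E_{\mathfrak t}}\pi_{\iota,J},\qquad \pi_{\iota,J}(z,\nu)=\pi(z)\prod_c\mu\big(\nu_c-\rho_c-\beta_c\cdot(z+\iota\kappa e_J)\big).$$
The factor $P_{\mathfrak t}$ is the probability of drawing the recorded samples. It depends only on $\mathfrak t$, because their counts are recorded and $N$ is fixed.

*Step 1: shifts that preserve a transcript.* Let $\Gamma$ be the group of integer vectors that vanish on the sampled values and are annihilated by the recorded forms. Put $b_0=2rn$.

On any $2r$ unsampled coordinates, there are $(b_0+1)^{2r}$ vectors with entries in $\{0,\dots,b_0\}$. The forms take at most $(b_0^2+1)^r$ joint values on them, so two of the vectors collide. These coordinates therefore support a nonzero vector of $\Gamma$ with entries of absolute value at most $b_0$.

Let $W$ be the span of all such short vectors. It meets every coordinate subspace of dimension $2r$ nontrivially, so its codimension in the space of unsampled coordinates is less than $2r$. Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ with kernel
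$$\{u:(\beta_c\cdot u)_{c\text{ unsampled}}\in W\}.$$
It depends only on $\mathfrak t$ and has rank at most $2r$.

For each $J$, put $\hat z=\kappa\Pi e_J$ and $u=\kappa e_J-\hat z$. Then $(L\beta_c\cdot u)_{c\text{ unsampled}}$ lies in $W$. Express it in a basis of short vectors and round the coefficients to obtain $\gamma\in\Gamma$. Put $\hat\zeta_c=\gamma_c/L-\beta_c\cdot u$. Then
$$|\hat\zeta_c|\le nb_0/L=2/n\quad(c\text{ unsampled}),\qquad\hat\zeta_c=-\beta_c\cdot u\quad(c\text{ sampled}).\tag{10}$$

The translations $(z,\nu)\mapsto(z\mp\hat z,\ \nu\pm\gamma/L)$ preserve $\mathcal E_{\mathfrak t}$. With $\zeta_c=\nu_c-\rho_c-\beta_c\cdot z$, they satisfy
$$\pi_{\pm,J}(z\mp\hat z,\ \nu\pm\gamma/L)=\pi(z\mp\hat z)\prod_c\mu(\zeta_c\pm\hat\zeta_c).\tag{11}$$

*Step 2: comparing densities.* Let $\Psi$ be positive semidefinite, with $\lambda=1-\Psi(z)>0$. We claim that
$$\lambda^{-4}\big(1-\Psi(z+\hat z)\big)_+^2\big(1-\Psi(z-\hat z)\big)_+^2\ge1-12\Psi(\hat z)/\lambda^2.\tag{12}$$
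We may assume $6\Psi(\hat z)<\lambda^2$. The two numbers $1-\Psi(z\pm\hat z)$ then have positive sum. By Cauchy–Schwarz, their product is at least
$$(\lambda-\Psi(\hat z))^2-4\Psi(\hat z)\ge\lambda^2-6\Psi(\hat z)>0.$$
So both are positive, and (12) follows by squaring.

Put $\lambda_j=1-\Psi_j(z)$ and $\lambda'_c=1-16\zeta_c^2$. The average of the two densities in (11) is at least their geometric mean. Wherever $\pi_0(z,\nu)>0$, inequality (12) shows that this mean is at least $(1-X_J)\pi_0(z,\nu)$, where
$$X_J=\frac{\|\hat z\|^2}2+12\sum_j\frac{\Psi_j(\hat z)}{\lambda_j^2}+192\sum_c\frac{\hat\zeta_c^{\,2}}{\lambda_c'^2}.$$
Integrate over $\mathcal E_{\mathfrak t}$, multiply by $P_{\mathfrak t}$, and sum over the transcripts that do not list $J$. Passing to complements gives
$$\tfrac12\Pr\nolimits_{+,J}[J\text{ is listed}]\le\Pr\nolimits_0[J\text{ is listed}]+\mathbb E_0X_J.\tag{13}$$

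*Step 3: a moment bound.* We claim that $\mathbb E_0\lambda_j^{-4}\le2$. Let $\pi'$ be the probability density obtained from $\pi$ by deleting the $j$th factor. It is even, and it is the standard Gaussian density times a log-concave function. By the Brascamp–Lieb inequality [BL76], such a density has covariance at most the identity.

Hence $\mathbb E_{\pi'}\Psi_j\le\operatorname{tr}\Psi_j\le1/8$, and $\mathbb E_{\pi'}(1-\Psi_j)_+^4\ge1-4\,\mathbb E_{\pi'}\Psi_j\ge1/2$. Therefore
$$\mathbb E_0\lambda_j^{-4}=\frac{\Pr_{\pi'}[\Psi_j<1]}{\mathbb E_{\pi'}(1-\Psi_j)_+^4}\le2 .$$

*Step 4: averaging over $J$.* First, $\sum_J\|\hat z\|^2=\kappa^2\operatorname{rank}\Pi\le2\kappa^2r$.

Next, $\sum_J\Psi_j(\hat z)=\kappa^2t_j$, where $t_j=\operatorname{tr}(\Pi\Psi_j\Pi)$. For every transcript,
$$0\le t_j\le\operatorname{tr}\Psi_j,\qquad\sum_jt_j\le2r,\qquad\sum_j\operatorname{tr}\Psi_j\le M.$$
Cauchy–Schwarz and Step 3 give
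$$\mathbb E_0\sum_j\frac{t_j}{\lambda_j^2}\le\sqrt{2r}\ \mathbb E_0\Big(\sum_j\frac{\operatorname{tr}\Psi_j}{\lambda_j^4}\Big)^{1/2}\le2\sqrt{rM}.$$
This bound does not require $\Pi$ to be independent of $z$.

For a sampled value $c$, (10) gives $\sum_J\hat\zeta_c^{\,2}\le\kappa^2\|\beta_c\|^2$. Conditionally on the database, each sample equals a given light value with probability $O(1/n)$. Since $\mathbb E_0\lambda_c'^{-2}=O(1)$, it follows that
$$\mathbb E_0\sum_{c\text{ sampled}}\lambda_c'^{-2}=O(s).$$
By (10), the unsampled values contribute $O(1/n)$ to each $\mathbb E_0X_J$.

Combining these bounds with (8), we obtain
$$\frac1M\sum_J\mathbb E_0X_J\le C\kappa^2\Big(\frac rM+\sqrt{\frac rM}+\frac{c_2^2\,s}{s+M}\Big)+\frac Cn\le\frac1{20}.$$
Finally, $\sum_J\Pr_0[J\text{ is listed}]\le l$. Averaging (13) over $J$ proves the lemma. □

**Proof of Theorem 4.1:** Choose $J$ uniformly and draw the database from $\Pr_{+,J}$. Run the given algorithm, query the test it outputs, and form the list of Lemma 4.3.

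The list has constant length, so for large $M$ it contains $J$ with probability at most $1/5$, by Lemma 4.4. By Lemma 4.3, the error is less than $\epsilon$ with probability at most $1/5+1/10$. Some fixed database therefore gives error at least $\epsilon$ with probability at least $1/2$. The value of $\epsilon$ is given by (7), and $N=O(rn^5)$ is polynomial in $s+q$. □

## 5 Concluding Remarks

We have determined, up to constants depending on $k$, the trade-off between samples and count queries for the gini index. With $O(1/\epsilon)$ samples, the number of hyperplanes evaluated can be reduced from about $\epsilon^{-(k-1)}$ to $\epsilon^{-(k-1)/3}$. No combination of sampling and probing can reduce the total number of accesses below the order $\epsilon^{-2(k-1)/(k+2)}$.

These results count accesses to the database. They are not bounds on running time, and we have not optimized the computation in step (2) of Algorithm 3.1.

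Three gaps remain. For entropy and $\chi^2$, the upper bound depends on the smallest class frequency, and for entropy it also has a logarithmic factor. With hand probes alone, the gini bounds differ by a factor $\log N$. Finally, we have not determined the dependence on $k$, which matters when the target domain is large.
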